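# Sharp Rates for Least-Norm Equilibria of Networked Monotone Stochastic and Hierarchical Aggregative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone aggregative games in which players observe only noisy gradients and messages sent over a time-varying network. Lei, Shanbhag and Chen gave a distributed Tikhonov scheme that converges almost surely to the least-norm Nash equilibrium, with expected gap $O(K^{-1/2+\delta})$ after $K$ steps. Their extension to leaders with private followers uses $O(\epsilon^{-6-\delta})$ follower samples to reach gap $\epsilon$. We improve both results.

Without followers, we obtain almost sure convergence to the least-norm equilibrium with expected gap $O(\sqrt{\log\log K/K})$. No scheme with this convergence property does better, and the leading constant is optimal up to an absolute factor and independent of the network.

With followers, we reach expected gap $\epsilon$ using $O(\epsilon^{-2})$ leader samples, follower samples and communication rounds, which is the optimal order of sampling. A variant converges almost surely to the least-norm hierarchical equilibrium at a rate within an arbitrarily slowly growing factor of $\sqrt{\log\log K/K}$.

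## 1 Introduction

In an aggregative game, a player is affected by its rivals only through a sum of their contributions. When the game is played over a network, nobody observes this sum. When the gradient map is merely monotone, there may be many equilibria, so one wants an algorithm that settles on a specified equilibrium as well as having a small error. This paper determines how fast both goals can be met. It also covers players whose costs depend on the equilibrium response of private followers.

### 1.1 Prior work on equilibrium computation

(i) *Monotone stochastic problems.* Stochastic mirror-prox attains the optimal expected gap $O(K^{-1/2})$ but does not select a solution [2]. Iterative Tikhonov regularization does select one [3], and gives the gap rate $O(K^{-1/2+\delta}\log K)$ [4]. Recent papers treat least-norm selection under nonlinear constraints [5], near-optimal residual bounds [6], and anytime last-iterate rates [7].

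(ii) *Distributed schemes.* Networked methods are known for strictly monotone aggregative games [8], deterministic monotone games [9], and optimal equilibrium selection [10]. The closest work is that of Lei, Shanbhag and Chen [1]. Their Theorem 1 gives almost sure convergence to the least-norm equilibrium. Their Theorem 2 bounds the expected gap, for indicator regularizers, by
$$O\big(NK^{-b}+N^5\beta^{-1}(1-\beta)^{-2}K^{a-1}\big),\qquad a>\tfrac12,\quad a+b<1,$$
where $N$ is the number of players and $\beta$ is the mixing rate.

(iii) *Hierarchical problems.* The methods of [1, 11, 12] smooth the implicit cost and solve the follower problem at every step. Their bounds of order near $\epsilon^{-2}$ do not count follower samples. In [1, Corollary 4], step $k$ requires follower mean-square error $k^{-c}$ with $c$ just below 2. This takes order $k^c$ samples, or $\epsilon^{-6-\delta}$ in total.

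For one decision maker with unbiased function values, $\epsilon^{-2}$ is attainable up to logarithms [13–16], with much better dimension dependence than ours. The logarithms are removed in dimension one in [17]. In our setting the values are biased and the decision makers are coupled through a game.

Table 1 compares the guarantees. There, $K$ bounds each player's communication rounds, gradient samples and follower samples.

| Literature | Setting | Least-norm limit | Expected gap |
|---|---|---|---|
| [2] | centralized | – | $K^{-1/2}$ |
| [1, Thms. 1, 2] | networked | a.s. | $K^{-1/2+\delta}$ |
| [1, Thm. 3] | networked, hierarchical | – | $K^{-1/6+\delta}$ |
| **Theorem 1** | networked | a.s. | $\sqrt{\log\log K/K}$ (optimal) |
| **Theorem 2** | networked, hierarchical | – | $K^{-1/2}$ (optimal) |
| **Theorem 3** | networked, hierarchical | a.s. | $\omega(K)\sqrt{\log\log K/K}$, any $\omega\uparrow\infty$ |

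*Table 1: Rates for monotone stochastic games.*

> **Questions.** (I) What is the best gap rate compatible with almost sure convergence to the least-norm equilibrium? (II) Does hierarchy worsen the order of the sample complexity once follower samples are counted?

### 1.2 Outline and contributions

**I. Selection at the optimal rate.** After the formulation in Section 2, Section 3 answers (I). Tikhonov regularization is used only to produce an anchor. The players then search for the smallest radius around the anchor within which an unregularized run stays. Testing a steplength by the displacement it causes is an idea of Carmon and Hinder [18], and our search resembles noisy binary search [19]. The lower bound adapts a classical argument from sequential testing [20]; see [21] for its counterpart in model selection.

**II. Hierarchy at no cost in order.** Section 4 answers (II) in the negative. Each leader treats its smoothing ellipsoid as a decision variable with a log-determinant reward. The number of follower solves needed to halve the gap is then independent of the current gap. We draw on path-following [22], accuracy certificates [23], gradient sliding [24], Lepski's selection rule [25], and the adaptive smoothing and perspective extensions used for convex bandits [15].

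Unlike those of [1], our schemes have nested loops, share their steplengths, and use upper bounds on the problem constants (see Remark 1). The longer proofs are in the appendices.

**Notation.** Vector norms are Euclidean and $\mathbb B$ is the unit ball. For a matrix, $\|B\|$ is the operator norm. Pairs $(x,B)$ carry the Euclidean–Frobenius norm. Logarithms are natural.

## 2 Problem Formulation

### 2.1 Problem Statement

Player $i\in\{1,\dots,N\}$ solves
$$\min_{x_i\in\mathbb R^{m_i}} f_i(x_i,\sigma(x))+r_i(x_i),\qquad \sigma(x)=\sum_j h_j(x_j).$$
Put $X_i=\operatorname{dom}r_i$, $X=\prod_iX_i$, $r(x)=\sum_ir_i(x_i)$ and $n=\sum_im_i$. Define
$$F_i(x_i,z)=\nabla_1f_i(x_i,z)+\nabla h_i(x_i)\nabla_2f_i(x_i,z),\qquad \phi(x)=\big(F_i(x_i,\sigma(x))\big)_{i=1}^N .$$

Time is divided into *slots*. In slot $k$, each player may exchange one message with its neighbors in a graph with weight matrix $W_k$, and may draw one gradient sample. Our messages are scalars or estimates of the aggregate.

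We measure error by the convex function
$$G(x)=\sup_{u\in X}\{\langle\phi(u),x-u\rangle+r(x)-r(u)\}.$$
For indicator $r_i$ this is the gap function of [1]. In the hierarchical case it is at least the gap $G_d$ used there, by the subgradient inequality.

### 2.2 Assumptions

The following hypotheses are all made in [1]. Fix positive numbers $D\ge\operatorname{diam}X$ and $M_H\ge\sum_j\max_{X_j}\|h_j\|$.

**Assumption 1.** Each $r_i$ is closed and convex with nonempty compact domain. The functions $f_i$ and $h_i$ are $C^1$, and $f_i(x_i,\sigma(x))$ is convex in $x_i$.

**Assumption 2.** The map $\phi$ is monotone and $L$-Lipschitz on $X$. For $x_i\in X_i$, the map $F_i(x_i,\cdot)$ is $L_F$-Lipschitz on $NM_H\mathbb B$. Here $L,L_F>0$.

**Assumption 3.** Given the past, a gradient sample at $(x_i,z)$ has mean $F_i(x_i,z)$ and variance at most $\upsilon_i^2$. Samples of different players may be dependent. We write $\upsilon^2=\sum_i\upsilon_i^2$.

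**Assumption 4.** Each $W_k$ is doubly stochastic with positive diagonal, and its nonzero entries are at least $\varsigma>0$. The union of any $P$ consecutive graphs is strongly connected.

It is standard that the equilibria are then the points $x\in X$ with
$$\langle\phi(x),u-x\rangle+r(u)-r(x)\ge0\qquad(u\in X).\tag{1}$$
They form a nonempty compact convex set, which is the zero set of $G\geq 0$. We denote its least-norm point by $x^*$.

**Lemma 1** ([26]; see [1, Lemma 2]). *Let $\theta=(1-\varsigma/(4N^2))^{-2}$ and $\beta=(1-\varsigma/(4N^2))^{1/P}$. Every product $\Phi$ of $b$ consecutive weight matrices satisfies $|\Phi_{ij}-1/N|\le\theta\beta^{b-1}$.*

If $\theta\beta^{b-1}\le1/(2N)$, all entries of $\Phi$ are positive. By forwarding the largest value seen, the players can then agree exactly on the maximum of $N$ private numbers in $b$ slots.

## 3 An Anchored Distributed Algorithm

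### 3.1 Algorithm Design

To estimate $\phi(x)$, the players average the vectors $Nh_i(x_i)$ for $b$ slots, so that player $i$ holds $z_i=N\sum_j\Phi_{ij}h_j(x_j)$. Each player then averages $b$ samples at $(x_i,z_i)$. Call the result $\hat\phi(x)$. By Lemma 1, the error $e=\hat\phi(x)-\phi(x)$ satisfies, given the past,
$$\|\mathbb Ee\|\le N^{3/2}L_FM_H\theta\beta^{b-1},\qquad \mathbb E\|e-\mathbb Ee\|^2\le\upsilon^2/b.\tag{2}$$

Let $\pi(x)=\sum_i\pi_i(x_i)$ be proper, closed and convex with domain in $X$, and let $a\in X$. The extragradient routine $\mathrm{EG}(a,\pi,\gamma)$ starts at $x_0=a$ and computes, for $0\le t<T$,
$$w_t=\operatorname{prox}_{\gamma\pi}\big(x_t-\gamma\hat\phi(x_t)\big),\qquad x_{t+1}=\operatorname{prox}_{\gamma\pi}\big(x_t-\gamma\hat\phi(w_t)\big).$$
It returns $\bar w=\frac1T\sum_tw_t$ and takes $4bT$ slots. Each player handles only its own block.

Let $b_1$ be the least positive integer with
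$$\theta\beta^{b_1-1}\le\min\Big\{\frac1{2N},\ \frac{LD}{2N^{3/2}L_FM_H}\Big\}.$$
Then $\beta^{b_1}\le\frac12$. For $b=sb_1$, the bias in (2) is therefore at most $2^{-s}LD$.

> **Algorithm 1.** In epoch $s=1,2,\dots$, set
> $$T=2^s,\qquad b=sb_1,\qquad J=16\lceil\log(s+1)\rceil,\qquad \delta=\frac{\upsilon}{\sqrt{bT}}+\frac{3LD}T,\qquad\eta=\sqrt\delta.$$
>
> **Anchor.** Run EG from any point of $X$, with $\pi=r+\frac\eta2\|\cdot\|^2$ and $\gamma=D/(T\delta)$. Call its output $a$, and set $\rho=D$.
>
> **Trials.** Repeat the following $J$ times.
> 1. Run $\mathrm{EG}(a,r,\rho/(T\delta))$. Player $i$ computes $S_i=\|x_{T,i}-a_i\|^2+\|\bar w_i-a_i\|^2$.
> 2. Average the numbers $NS_i$ for $b$ slots. In $b$ more slots, agree on the maximum $\hat S$ of the results.
> 3. If $\hat S\le(80\rho)^2$, accept the trial and halve $\rho$. Otherwise reject it and double $\rho$.
>
> **Output.** Average $\bar w$ over the $J/4$ accepted trials that were run with the smallest $\rho$.

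With $S=\sum_iS_i$, double stochasticity and Lemma 1 give $S\le\hat S\le\frac32S$. A trial with $\rho=D$ is thus always accepted. Hence $\rho$ never exceeds $D$, and at least $J/2$ trials are accepted.

We write $\hat x_K$ for the output of the last epoch completed by slot $K$.

### 3.2 Preliminary Results

A *certificate* is a pair $(c,\ell)$ of the form
$$c=\sum_t\lambda_tw_t,\qquad \ell(u)=\sum_t\lambda_t\langle\phi(w_t),w_t-u\rangle,$$
with finitely many *support points* $w_t\in X$ and convex weights $\lambda_t$. Convex combinations of certificates are certificates. For any two certificates and any $u\in X$, monotonicity gives
$$\ell(u)\ge\langle\phi(u),c-u\rangle,\qquad \ell(c')+\ell'(c)\ge0,\qquad \ell(c)\ge0.\tag{3}$$
In particular,
$$G(c)\le\bar G(c,\ell):=\sup_{u\in X}\{\ell(u)+r(c)-r(u)\}.$$

Let $G_\eta$ and $x_\eta$ denote the gap and the equilibrium when $r$ is replaced by $r+\frac\eta2\|\cdot\|^2$. The next two lemmas are standard.

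**Lemma 2.** *For $x\in X$, we have $\frac\eta2\|x-x_\eta\|^2\le G_\eta(x)$ and $G(x)\le G_\eta(x)+\frac\eta2\max_{u\in X}\|u\|^2$. Moreover, $x_\eta\to x^*$ as $\eta\downarrow0$.*

**Lemma 3.** *Let $\gamma\le1/(3L)$. Let $e_t,e_t'$ be the errors of $\hat\phi$ at $x_t,w_t$, which may be arbitrary. The uniform certificate $(\bar w,\ell)$ on $w_0,\dots,w_{T-1}$ satisfies*
$$\ell(u)+\pi(\bar w)-\pi(u)\le\frac{D\|x_T-a\|}{\gamma T}+\mathcal R\qquad(u\in X),$$
*where*
$$\mathcal R=\frac{3\gamma}{2T}\sum_t\big(\|e_t\|^2+\|e'_t\|^2\big)+\frac DT\Big\|\sum_te'_t\Big\|+\frac1T\Big|\sum_t\langle e'_t,a-w_t\rangle\Big|.$$

The next lemma shows that the error of a trial and its chance of acceptance are controlled uniformly in the radius.

**Lemma 4.** *Take $T,b,\delta$ from Algorithm 1, and let $\gamma=\rho/(T\delta)$ with $0<\rho\le D$. Then $\gamma\le 1/(3L)$ and $\mathbb E\mathcal R\le5D\delta$. If also $\pi=r$ and $\|a-x^*\|\le\rho$, then $\mathbb ES\le125\rho^2$. Both expectations are conditional on the history before the run.*

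### 3.3 Main Results

**Theorem 1 (Convergence and rate of Algorithm 1).** *Let Assumptions 1–4 hold.*

*(i) $\hat x_K\to x^*$ almost surely.*

*(ii) There is an absolute constant $C_0$ such that, once the first epoch is complete,*
$$\mathbb E\,G(\hat x_K)\le C_0\left(D\upsilon\sqrt{\frac{\log\log K}{K}}+LD^2b_1\frac{\log K\,\log\log K}{K}\right).$$

The network enters only the second term, through $b_1$. If the individual diameters and variances are bounded, then $D\upsilon=O(N)$. The regularizers need not be indicators.

To see that the first term is sharp, consider the following games, indexed by $\vartheta\in[0,1]$. Let $r_i$ be the indicator of $[0,D/\sqrt N]$, let $h_i(x_i)=x_i$, and let $f_i=-\vartheta\upsilon x_i/\sqrt N$. In slot $k$, every player's sample is $-\upsilon(\vartheta+\xi_k)/\sqrt N$, where the $\xi_k$ are independent standard normal variables. For $\vartheta=0$, the least-norm equilibrium is $0$.

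**Proposition 1 (Lower bound).** *Consider any algorithm, possibly centralized and randomized, that knows everything except $\vartheta$. If its outputs $\hat x_K\in X$ converge to $0$ almost surely when $\vartheta=0$, then*
$$\limsup_{K\to\infty}\sqrt{\frac K{2\log\log K}}\ \sup_{\vartheta\in[0,1]}\mathbb E_\vartheta\, G(\hat x_K)\ge D\upsilon .$$

**Remark 1.** Epochs do not use each other's results. If $D,L,\upsilon,b_1$ are unknown, epoch $s$ may replace all four by an integer $\omega_s\uparrow\infty$ with $\omega_s\le s$ and $\omega_{s+1}\le2\omega_s$. Where the output is undefined, any feasible point is returned. The proof applies from the first epoch in which these are valid bounds. So (i) persists, and the rate loses only a power of $\omega_s$, which may grow arbitrarily slowly.

## 4 Extension to Games with Private Followers

Now let $r_i(x_i)=d_i(x_i,y_i(x_i))$ on $X_i$, and $r_i=+\infty$ elsewhere. Here $y_i(x_i)$ solves the stochastic variational inequality of leader $i$'s followers. Leader $i$ knows $X_i$ but has no access to subgradients or proximal points of $r_i$. Each slot now also allows one follower sample per leader.

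**Assumption 5.** Each $r_i$ is convex and continuous on $X_i$. For any $x_i\in X_i$ and $t\ge1$, leader $i$ can use $t$ follower samples to estimate $r_i(x_i)$ with conditional mean-square error at most $\upsilon_H^2/t$.

The estimate may be biased. The assumption holds in the setting of [1, Section 4], where $d_i(x_i,\cdot)$ is Lipschitz and stochastic approximation estimates $y_i(x_i)$ with mean-square error $O(1/t)$. We need neither Lipschitz continuity of $r_i$ nor queries outside $X_i$. By passing to affine hulls, we may assume that each $X_i$ has nonempty interior.

Take $L\ge1$, and fix numbers $\Upsilon,\mu_0\ge1$ such that
$$\|F_i\|\le\Upsilon\ \text{ on }X_i\times NM_H\mathbb B,\qquad \mu_0\ge2\big(D\max_X\|\phi\|+\max_Xr-\min_Xr\big).$$
From now on, $C$ denotes quantities bounded by a polynomial in $N,n,D,L,L_F,M_H,\Upsilon,\mu_0,\upsilon,\upsilon_H$ and $(1-\beta)^{-1}$. Accuracies lie in $(0,2\mu_0]$, and failure probabilities lie in $(0,1)$.

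### 4.1 An Adaptively Smoothed Scheme

Put
$$R=256n^2,\qquad\kappa=\frac1{40R},\qquad M=R^4.$$

**Definition 1.** A *$\mu$-frame* is a certificate $(c,\ell)$ together with an invertible matrix $A=\operatorname{diag}(A_1,\dots,A_N)$ such that
$$r(c+Av)+r(c-Av)-2r(c)\le\mu\qquad(\|v\|\le1),\tag{F1}$$
$$\ell(u)+r(c)-r(u)\le\mu\big(1-\|A^{-1}(u-c)\|/R\big)\qquad(u\in X).\tag{F2}$$

Condition (F1) says that $r$ is nearly affine on an ellipsoid. Condition (F2) gives $\bar G(c,\ell)\le\mu$ and confines all equilibria to the $R$-fold dilation of that ellipsoid.

To start, take John ellipsoids $c_i+A_i\mathbb B\subseteq X_i\subseteq c_i+m_iA_i\mathbb B$, and the certificate supported at $c$. This is a $\mu_0$-frame, because $\|A^{-1}(u-c)\|\le n\le R/2$ on $X$.

Given a frame, its *local coordinates* replace $r_i(u_i)$ by $[r_i(c_i+A_iu_i)-r_i(c_i)]/\mu$, and $\phi(u)$ by $A^\top\phi(c+Au)/\mu$. This preserves monotonicity and certificates. It makes $c=0$, $A=\mathbf I$, $\mu=1$ and $r_i(0)=0$. In these coordinates, define
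$$\psi_i(u_i)=\inf_{\alpha\ge1}\{\alpha\, r_i(u_i/\alpha)+M(\alpha-1)\},\qquad\psi(u)=\sum_i\psi_i(u_i).$$
For block-diagonal $B$, define also
$$\bar\psi(x,B)=\sum_i\mathbb E\,\psi_i(x_i+B_i\zeta_i),\qquad \tilde\psi(x,B)=\sum_i\mathbb E\,\psi_i(x_i+B_i\zeta_i+\tau\chi_i).$$
Here $\zeta_i$ and $\chi_i$ are independent and uniform on the unit sphere and on $[-1,1]^{m_i}$, respectively. Finally, let
$$Z=\{(x,B):\ x_i\in X_i,\ \|x_i\|\le R^2,\ 0\prec B_i\preceq R^2\mathbf I\ \text{ for all }i\}.$$

The interaction between leaders is handled by the following lemma.

**Lemma 5.** *Let $\pi$ be as in Section 3.1, with $\pi_i$ known to player $i$. In $C\epsilon^{-2}\log(2/p)$ slots, the players can compute a certificate $(c,\ell)$ with at most $C\epsilon^{-1}\log(2/p)$ support points such that*
$$\sup_{u\in X}\{\ell(u)+\pi(c)-\pi(u)\}\le\epsilon$$
*with probability at least $1-p$. The constant $C$ does not depend on $\pi$.*

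The parameters $\tau,\gamma',T',\delta'$ below depend only on $n$ and are fixed in Appendix B.

> **Algorithm 2** (input $\epsilon,p$). Start from the $\mu_0$-frame. While $\mu>\epsilon$, perform the following stage in local coordinates, with failure budget $p\epsilon/(2\mu)$.
>
> **Strategy and smoothing update.** Let $z_0=(0,\mathbf I)$. For $0\le t<T'$, compute $z_{t+1}=(x_{t+1},B_{t+1})$ as follows.
> 1. Use follower samples to compute $\hat g_t$ within $\delta'$ of $\nabla\tilde\psi(z_t)$.
> 2. For $z=(x,B)\in Z$, let $\pi_t(z)=\langle\hat g_t,z\rangle-\frac1{32n}\log\det B+\frac1{2\gamma'}\|z-z_t\|^2$. This separates over players, and into an $x$-part and a $B$-part.
> 3. Let $B_{t+1}$ minimize the $B$-part. Apply Lemma 5 to the $x$-part, in the original coordinates and with accuracy $\delta'\mu$, to obtain a certificate $(x_{t+1},\ell_t)$.
>
> **Frame update.** Let $(c',\ell',B')$ be the average of the triples $(x_{t+1},\ell_t,B_{t+1})$. Halve $\mu$, and take as the next frame
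> $$c^+=\frac{c'}{1+\kappa},\qquad \ell^+=\frac{\ell'+\kappa\ell}{1+\kappa},\qquad A^+=\frac{B'}{n(1+\kappa)}.$$

Players store their own blocks of the support points and never evaluate $\ell$. The running time is deterministic, and the output is a certificate even if an estimate fails.

### 4.2 Rate and Complexity Analysis

**Lemma 6.** *A stage with failure budget $p'$ takes $C\mu^{-2}\log(2/p')$ slots and adds at most $C\mu^{-1}\log(2/p')$ support points. If it starts from a $\mu$-frame, then with probability at least $1-p'$, for all $(u,V)\in Z$,*
$$\ell'(u)+\bar\psi(c',B')-\bar\psi(u,V)\le\frac{1+\log\det B'-\log\det V}{32n}.\tag{4}$$

**Lemma 7.** *If a stage starts from a $\mu$-frame and (4) holds, then it ends with a $(\mu/2)$-frame.*

The constant $R$ is the same before and after the stage, so no loss accumulates. Summing the failure budgets and the geometrically growing costs gives the following.

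**Proposition 2.** *Algorithm 2 takes $C\epsilon^{-2}\log(2/p)$ slots. It returns a certificate with at most $C\epsilon^{-1}\log(2/p)$ support points, and $\bar G\le\epsilon$ with probability at least $1-p$.*

Appendix C adds a selection step that also controls the expectation.

**Theorem 2 (Total complexity).** *Let Assumptions 1–5 hold, and let $\epsilon,p\in(0,1)$. In $C\epsilon^{-2}\log(2/p)$ slots, the players can compute $\hat x\in X$ with*
$$\mathbb E\,G(\hat x)\le\epsilon\qquad\text{and}\qquad\mathbb P\big(G(\hat x)>\epsilon\big)\le p.$$

The order in $\epsilon$ and $p$ is optimal. Take $N=1$, $X=[-1,1]$, $\phi=0$ and $d(x,y)=xy$. Let the follower map be $y-\vartheta$, observed with standard normal noise, where $\vartheta=\pm2\epsilon$. A point with gap at most $\epsilon$ reveals the sign of $\vartheta$. With $K$ follower samples, the Bretagnolle–Huber inequality gives $2p\ge\frac12e^{-8K\epsilon^2}$, that is, $K\ge\log(1/(4p))/(8\epsilon^2)$.

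**Theorem 3 (Least-norm hierarchical equilibrium).** *Let Assumptions 1–5 hold, and let $\omega\ge1$ be nondecreasing and unbounded. There is a distributed scheme such that $\hat x_K\to x^*$ almost surely and, once its first epoch is complete,*
$$\mathbb E\,G(\hat x_K)\le C\,\omega(K)\sqrt{\frac{\log\log K}K}.$$
*Almost surely, $G(\hat x_K)$ obeys the same bound for all large $K$. Here $C$ also depends polynomially on $\max_X\|u\|$.*

**Proof.** Put $\epsilon_s=2^{-s}$, $p_s=(s+1)^{-2}$ and $\eta_s=\epsilon_s\min\{s,\omega(4^s)\}$. In epoch $s$, apply Theorem 2 with these $\epsilon_s,p_s$ to $r+\frac{\eta_s}2\|\cdot\|^2$. Pad the epoch to length $\lceil C4^s\log(2/p_s)\rceil$, with $C\ge1$.

By the Borel–Cantelli lemma, the outputs eventually satisfy $G_{\eta_s}\le\epsilon_s$. By Lemma 2, their squared distance to $x_{\eta_s}$ is then at most $2\epsilon_s/\eta_s\to0$, and $x_{\eta_s}\to x^*$.

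Lemma 2 also bounds $G$ by $C\omega(4^s)\epsilon_s$, both in expectation and eventually almost surely. If $s$ is the last epoch completed by slot $K$, then $4^s\le K\le C4^s\log(s+2)$. This gives the rate. ∎

## 5 Conclusions

The optimal expected gap under almost sure least-norm selection is of order $\sqrt{\log\log K/K}$, and it is attained over time-varying networks. Private followers leave the sample complexity at order $\epsilon^{-2}$, even when their samples are counted.

Proposition 1 applies to hierarchical games by taking $d_i=0$, so Theorem 3 is optimal up to the factor $\omega$. We have not removed that factor. The polynomial dependence on $n$ in Section 4 has high degree, and we make no claim about practical performance.

## Appendix A. Proofs of Theorem 1 and Proposition 1

**Proof of Lemma 2.** The point $x_\eta$ satisfies
$$\langle\phi(x_\eta)+\eta x_\eta,x-x_\eta\rangle+r(x)-r(x_\eta)\ge0\qquad(x\in X).$$
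Taking $u=x_\eta$ in the definition of $G_\eta(x)$ gives the first bound. The second follows from the definitions.

Add the displayed inequality at $x=x^*$ to (1) for $x^*$ at $u=x_\eta$. Monotonicity gives $\langle x_\eta,x^*-x_\eta\rangle\ge0$, so $\|x_\eta\|\le\|x^*\|$. Since $r$ is closed, every cluster point as $\eta\downarrow0$ satisfies (1). It therefore equals $x^*$. ∎

**Proof of Lemma 3.** The two proximal steps give
$$2\gamma[\langle\hat\phi(w_t),x_{t+1}-u\rangle+\pi(x_{t+1})-\pi(u)]\le\|x_t-u\|^2-\|x_{t+1}-u\|^2-\|x_{t+1}-x_t\|^2,$$
$$2\gamma[\langle\hat\phi(x_t),w_t-x_{t+1}\rangle+\pi(w_t)-\pi(x_{t+1})]\le\|x_{t+1}-x_t\|^2-\|w_t-x_{t+1}\|^2-\|w_t-x_t\|^2.$$
Young's inequality and $\gamma L\le\frac13$ give
$$2\gamma\langle\hat\phi(w_t)-\hat\phi(x_t),w_t-x_{t+1}\rangle-\|w_t-x_{t+1}\|^2\le\tfrac13\|w_t-x_t\|^2+3\gamma^2(\|e_t\|^2+\|e_t'\|^2).$$
Adding the three inequalities yields
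$$\begin{aligned}&2\gamma[\langle\phi(w_t),w_t-u\rangle+\pi(w_t)-\pi(u)]+\tfrac12\|w_t-x_t\|^2\\&\qquad\le\|x_t-u\|^2-\|x_{t+1}-u\|^2+3\gamma^2(\|e_t\|^2+\|e'_t\|^2)+2\gamma\langle e'_t,u-w_t\rangle.\end{aligned}\tag{5}$$
Sum over $t$ and divide by $2\gamma T$. The claim follows from convexity of $\pi$, the splitting $u-w_t=(u-a)+(a-w_t)$, and the bound $\|a-u\|^2-\|x_T-u\|^2\le2D\|x_T-a\|$. ∎

**Proof of Lemma 4.** The bound on $\gamma$ holds because $T\delta\ge3LD$. Each error has conditional bias at most $LD/T\le\delta/3$ and second moment at most $T\delta^2$. The first term of $\mathcal R$ therefore has mean at most $3\gamma T\delta^2=3\rho\delta$. By orthogonality of martingale differences, each other term has mean at most $D(\upsilon/\sqrt{bT}+LD/T)\le D\delta$. Thus $\mathbb E\mathcal R\le5D\delta$.

For the second claim, take $u=x^*$ in (5). The bracket is nonnegative by (1) and monotonicity. Let $Y^2=\max_t\mathbb E\|w_t-x^*\|^2$. Summing (5) up to $t$ gives
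$$\mathbb E\|x_{t+1}-x^*\|^2+\tfrac12\mathbb E\|w_t-x_t\|^2\le 7\rho^2+\tfrac23\rho Y .$$
The triangle inequality in $L^2$ now gives
$$Y^2\le(1+\sqrt2)^2\big(7\rho^2+\tfrac23\rho Y\big)\le42\rho^2+4\rho Y.$$
Hence $Y\le9\rho$ and $\mathbb E\|x_T-x^*\|^2\le13\rho^2$. The $L^2$ norms of $x_T-a$ and $\bar w-a$ are then at most $5\rho$ and $10\rho$. ∎

**Proof of Theorem 1.** (i) By Lemmas 2–4 and (3), the anchor satisfies $\mathbb EG_\eta(a)\le6D\delta$, and so $\mathbb E\|a-x_\eta\|^2\le12D\sqrt\delta$. This is summable over epochs, since $\delta=O(2^{-s/2})$. Therefore $a\to x^*$ almost surely.

Fix an epoch and condition on its anchor. Say that a trial has *level* $j$ if $\rho=2^{-j}D$. Let $j^*$ be the largest integer in $[0,J/8]$ with $2^{-j^*}D\ge\|a-x^*\|$. By Lemma 4 and Markov's inequality, a trial of level at most $j^*$ is rejected with conditional probability at most
$$\frac32\cdot\frac{125}{6400}<\frac1{32}.$$
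Let $U$ count these rejections. Then $\mathbb E4^U\le(1+3/32)^J$, so
$$\mathbb P(U>J/8)\le e^{3J/32}4^{-J/8}\le e^{-J/13}\le(s+1)^{-16/13}.$$
Almost surely, $U\le J/8$ in all late epochs.

Consider the quantity $\min\{j,j^*\}$. It rises by one at each acceptance below level $j^*$, falls by one at each rejection counted by $U$, and otherwise stays fixed. So in a late epoch, at most $j^*+U\le J/4$ acceptances occur below level $j^*$.

There are at least $J/2$ acceptances in all. Every trial used in the output therefore has level at least $j^*$, and the output lies within
$$80\cdot2^{-j^*}D\le80\max\{2\|a-x^*\|,\ 2^{-J/8}D\}$$
of $a$. This tends to zero, which proves (i).

(ii) By Lemma 3 and (3), an accepted trial has $G(\bar w)\le80D\delta+\mathcal R$. Since $G$ is convex and $\mathcal R\ge0$, the output has gap at most $80D\delta+\frac4J\sum\mathcal R$, where the sum runs over all $J$ trials. Its expected gap is thus at most $100D\delta$.

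An epoch lasts $4bT(J+1)+2bJ\le6bTJ$ slots. From one epoch to the next, $T$ doubles, while $b$ and $J$ do not decrease and at most double. If $s$ is the last epoch completed by slot $K$, then $2^s\le K\le96\,bTJ$. Hence
$$\delta\le\upsilon\sqrt{96J/K}+288\,LD\,bJ/K.$$
Finally, $J=O(\log\log K)$ and $b=O(b_1\log K)$. ∎

**Proof of Proposition 1.** In these games, $G(x)\ge\vartheta\upsilon(D-\|x\|)$. Fix $0<c<c'<1$ and $\delta\in(0,1)$. For a large integer $I$, put $K_j=I^j$. For $1\le j\le I$, define
$$E_j=\{\|\hat x_{K_j}\|>\delta D\},\qquad U_j=\bigcup_{1\le l<j}E_l.$$
Almost sure convergence gives $\mathbb P_0(\bigcup_jE_j)\to0$ as $I\to\infty$. The events $E_j\setminus U_j$ are disjoint, so some $j$ has $\mathbb P_0(E_j\setminus U_j)\le1/I$. For this $j$, take $\vartheta^2=2c\log I/K_j$.

On the first $K_{j-1}$ slots, the relative entropy between $\mathbb P_\vartheta$ and $\mathbb P_0$ is $c\log I/I$. Pinsker's inequality gives $\mathbb P_\vartheta(U_j)\to0$.

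Under $\mathbb P_\vartheta$, the log-likelihood ratio $\mathcal L$ of the first $K_j$ slots is normal with mean $c\log I$ and variance $2c\log I$. Therefore
$$\mathbb P_\vartheta(E_j\setminus U_j)\le I^{c'-1}+\mathbb P_\vartheta(\mathcal L>c'\log I)\to0.$$
It follows that $\mathbb E_\vartheta G(\hat x_{K_j})\ge(1-o(1))(1-\delta)D\upsilon\vartheta$. Since $\log\log K_j\le(1+o(1))\log I$, letting $c\uparrow1$ and $\delta\downarrow0$ completes the proof. ∎

## Appendix B. Proofs of Lemmas 5–7

**Proof of Lemma 5.** Run EG with $\gamma=1/(3L)$, projecting each block $\hat\phi_i$ onto $2\Upsilon\mathbb B$. The projection does not increase the distance to $\phi_i(x)$. It moves $\hat\phi_i$ by at most
$$\big(\|\hat\phi_i-F_i(x_i,z_i)\|-\Upsilon\big)_+\le\|\hat\phi_i-F_i(x_i,z_i)\|^2/(4\Upsilon).$$
By (2) and $b\beta^{b-1}\le(1-\beta)^{-1}$, the errors now satisfy, given the past,
$$\|e\|\le C,\qquad\|\mathbb Ee\|\le C/b,\qquad\mathbb E\|e\|^2\le C/b.$$

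Consider the $2n+3$ sequences $\|e_t\|^2+\|e'_t\|^2$, $\pm\langle e'_t,a-w_t\rangle$, and the coordinates of $\pm e'_t$. Let $Y_t$ be any of them, divided by $C$ so that $|Y_t|\le1$. Given the past,
$$\mathbb Ee^{Y_t}\le1+\mathbb E(Y_t+Y_t^2)\le e^{C/b}.$$
By Markov's inequality and a union bound, with probability at least $1-p$ all these sequences satisfy $\sum_tY_t\le CT/b+\log((2n+3)/p)$.

The bound in Lemma 3 is then at most $C(1/b+\log(2/p)/T)$. Take $b=\lceil C/\epsilon\rceil$ and $T=\lceil C\log(2/p)/\epsilon\rceil$. ∎

### B.1 Properties of the smoothed costs

We work in the local coordinates of a frame. By (F1), $0$ is interior to $X$, so there is $g^0\in\partial r(0)$. For the analysis only, replace $(r,\phi)$ by $(r-\langle g^0,\cdot\rangle,\ \phi+g^0)$, and $\hat g_t$ by $\hat g_t-(g^0,0)$.

This subtracts $\langle g^0,x\rangle$ from $\psi,\bar\psi,\tilde\psi$ and $\pi_t$. For a certificate with center $c$, it adds $\langle g^0,c-u\rangle$ to $\ell(u)$. Thus (F1), (F2), (4), the guarantee of Lemma 5 and all estimation errors are unchanged.

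We may therefore assume that $r_i\ge0=r_i(0)$. By (F1), $r\le1$ on $\mathbb B$. By (F2) and (3), $0\le\ell(0)\le1$ and $\ell\le2$ on $\mathbb B$. Since $\ell$ is affine,
$$\ell(u)\le1+2\|u\|\qquad(u\in\mathbb R^n).\tag{6}$$

Each $\psi_i$ is convex, being a partial minimum of a perspective function plus a linear term. Choosing $\alpha=1$ and $\alpha=\max\{1,\|u_i\|\}$ gives
$$0\le\psi_i\le r_i,\qquad\psi_i(u_i)\le2M\|u_i\|.$$
So $\psi_i$ is $2M$-Lipschitz, and its infimum may be restricted to $\alpha\le1+2\|u_i\|$.

The map $\alpha\mapsto\alpha r_i(u_i/\alpha)$ is nonincreasing. If $\psi(u)<\kappa M$, only $\alpha\le1+\kappa$ matters in each infimum. Hence
$$\psi(u)<\kappa M\quad\Longrightarrow\quad(1+\kappa)\,r\Big(\frac u{1+\kappa}\Big)\le\psi(u).\tag{7}$$

The function $\bar\psi$ is jointly convex, and it depends on $B$ only through $BB^\top$. For a unit vector $e$, the mean of $\zeta_i$ given the sign of $\langle e,\zeta_i\rangle$ is $\pm e\,\mathbb E|\langle e,\zeta_i\rangle|$. Also $\mathbb E|\langle e,\zeta_i\rangle|\ge\mathbb E\langle e,\zeta_i\rangle^2\ge1/n$. The sum $\psi_i(x_i+tB_ie)+\psi_i(x_i-tB_ie)$ is nondecreasing in $t\ge0$. Jensen's inequality, applied block by block, therefore gives
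$$\psi(x)\le\tfrac12\big[\psi(x+Bv/n)+\psi(x-Bv/n)\big]\le\bar\psi(x,B)\qquad(\|v\|\le1).\tag{8}$$

### B.2 Proof of Lemma 6

*Step 1: accuracy.* Suppose that all gradient estimates and all calls to Lemma 5 succeed. The set $Z$ has diameter at most $\Omega=3\sqrt nR^2$. The function $\tilde\psi$ is convex and $\Lambda$-Lipschitz, with $\Lambda=3\sqrt nM$. Also $|\tilde\psi-\bar\psi|\le2Mn\tau$.

For $z=(u,V)\in Z$, put
$$Q_t(z)=\ell_t(u)+\pi_t(z_{t+1})-\pi_t(z).$$
This function is $(1/\gamma')$-strongly concave and at most $\delta'$. By (3), it is nonnegative at $z_{t+1}$. Evaluating it at $z_{t+1}+\sqrt{\delta'}(z-z_{t+1})$ gives
$$Q_t(z)\le\sqrt{\delta'}\Big(1+\frac{\Omega^2}{2\gamma'}\Big)-\frac{\|z-z_{t+1}\|^2}{2\gamma'}.$$
Convexity and Lipschitz continuity give
$$\langle\hat g_t,z_{t+1}-z\rangle\ge\tilde\psi(z_{t+1})-\tilde\psi(z)-2\Lambda\|z_{t+1}-z_t\|-\delta'\Omega .$$

Combine these two bounds, using $2\Lambda y-y^2/(2\gamma')\le2\gamma'\Lambda^2$ with $y=\|z_{t+1}-z_t\|$. Average over $t$, so that the squared distances telescope, and apply Jensen's inequality to $\tilde\psi$ and $-\log\det$. This yields (4) with its constant term $1/(32n)$ replaced by
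$$4Mn\tau+2\gamma'\Lambda^2+\frac{\Omega^2}{2\gamma'T'}+\delta'\Omega+\sqrt{\delta'}\Big(1+\frac{\Omega^2}{2\gamma'}\Big).$$
Choose $\tau,\gamma',T',\delta'$, in this order, so that each of the five terms is at most $1/(160n)$. This can be done with $1/\tau$, $1/\gamma'$, $T'$ and $1/\delta'$ polynomial in $n$.

*Step 2: estimating values of $\psi_i$.* We need values only where $\|u_i\|\le3R^2$. Restrict $\alpha$ to a grid of spacing $\iota/M$ covering $[1,1+6R^2]$, and omit the points with $u_i/\alpha\notin X_i$. Rounding $\alpha$ upward shows that this changes the infimum by at most $\iota$. The grid can be empty only after an earlier failure, in which case we return zero.

Replace the values of $r_i$ on the grid by estimates. The squared error of the minimum is at most the sum of the squared errors of its terms. By Assumption 5, any root-mean-square accuracy that is inverse polynomial in $n$ therefore costs $\operatorname{poly}(n)(1+\upsilon_H^2/\mu^2)\le C\mu^{-2}$ follower samples.

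*Step 3: estimating the gradient.* We use Gupal's finite differences for cube smoothing. Let $\chi^{j,\pm}$ be $\chi_i$ with its $j$th coordinate set to $\pm1$, and put
$$\Delta_j(u_i)=\frac{\psi_i(u_i+\tau\chi^{j,+})-\psi_i(u_i+\tau\chi^{j,-})}{2\tau}.$$
The function $u_i\mapsto\mathbb E\psi_i(u_i+\tau\chi_i)$ is $C^1$ with gradient $\mathbb E\Delta(u_i)$, and $|\Delta_j|\le2M$.

Let $\Delta^\pm=\Delta(x_i\pm B_i\zeta_i)$. The gradients of $\tilde\psi$ in $x_i$ and $B_i$ are the means of
$$\tfrac12(\Delta^++\Delta^-)\qquad\text{and}\qquad\text{the symmetric part of }\ \tfrac12(\Delta^+-\Delta^-)\zeta_i^\top.$$
Adding a linear function to $r_i$ shifts the first quantity by its slope and leaves the second unchanged. So the players need not know $g^0$.

Average polynomially many copies, evaluated as in Step 2. This makes the root-mean-square error of each of the at most $2n^2$ coordinates at most $\delta'/(4n)$. By Chebyshev's inequality, each coordinate is within $\delta'/(2n)$ with conditional probability at least $3/4$. Coordinatewise medians of $O(\log(2nT'/p'))$ repetitions are then within $\delta'$ of the gradient, except with probability $p'/(2T')$.

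Give each call to Lemma 5 the same failure probability. Since $T'$ and $1/\delta'$ are polynomial in $n$, the stated costs follow. ∎

### B.3 Proof of Lemma 7

Write $\bar\psi'=\bar\psi(c',B')$. For $u\in X$ with $\|u\|\le R^2$, apply (4) to the midpoint of $(c',B')$ and $(u,0)$. Convexity and $\ell'(c')\ge0$ give
$$\ell'(u)+\bar\psi'-\psi(u)\le\frac{2(1+n\log2)}{32n}\le\frac18.\tag{9}$$

*Step 1: the new ellipsoid is not too large.* By (9) at $u=0$ and by (3),
$$\bar\psi'\le\tfrac18-\ell'(0)\le\tfrac18+\ell(c').\tag{10}$$
Fix $\|v\|\le1$ and let $q^\pm=c'\pm B'v/n$. Since $\|c'\|\le\sqrt nR^2$, inequalities (6), (8) and (10) give
$$\psi(q^\pm)\le2\bar\psi'\le3+4\sqrt nR^2<\kappa M.$$
Note that $q^\pm/(1+\kappa)=c^+\pm A^+v$. By (7), these points lie in $X$ and
$$(1+\kappa)\,r(c^+\pm A^+v)\le\psi(q^\pm).\tag{11}$$

Apply (F2) at these two points, multiply by $1+\kappa$, and use $\ell(0)\ge0$. We obtain
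$$\ell(q^\pm)-\psi(q^\pm)\le1+\kappa-\|q^\pm\|/R.$$
Average over the two signs and use (8) and (10):
$$-\tfrac18\le1+\kappa-\max\{\|c'\|,\ \|B'v\|/n\}/R.$$
Together with (3) and (6), this gives
$$\|c'\|\le2R,\qquad\|B'\|\le2nR,\qquad\ell'(0)\ge-\ell(c')\ge-5R.\tag{12}$$

*Step 2: a linear margin.* For $u\in X$, put
$$Q(u)=\ell'(u)+\psi(c')-\psi(u),\qquad\rho(u)=\|B'^{-1}(u-c')\|.$$
We claim that
$$Q(u)\le\frac14-\frac{\rho(u)}{480n}\qquad(u\in X).\tag{13}$$

First suppose that $\rho(u)\le60n$. By (12), $\|u-c'\|\le120n^2R$ and $\|u\|\le R^2$. Then (8) and (9) give $Q(u)\le\frac18$, which implies (13).

We need a stronger bound when $\rho(u)=60n$. Let $e_i$ be the unit vector along $B_i'^{-1}(u_i-c_i')$, or any unit vector if $u_i=c'_i$. Put $U_i=\frac12(u_i-c_i')e_i^\top$. The random point $\frac12(c'_i+u_i)+U_i\zeta_i$ lies on the segment $[c_i',u_i]$, and its mean is the midpoint. Hence
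$$\bar\psi\big(\tfrac12(c'+u),U\big)\le\tfrac12\big(\psi(c')+\psi(u)\big).$$

Let $\lambda=1/(2n)$ and
$$(\tilde u,V)=(1-\lambda)(c',B')+\lambda\big(\tfrac12(c'+u),U\big).$$
The rank-one determinant formula and $(1-\lambda)^n\ge\frac12$ give
$$\frac{\det V}{\det B'}=(1-\lambda)^n\prod_i\Big(1+\frac{\lambda\|B_i'^{-1}(u_i-c_i')\|}{2(1-\lambda)}\Big)\ge\frac12\Big(1+\frac{\rho(u)}{4n}\Big)=8.$$

Since $\|V\|\le R^2$, the pair $(\tilde u,(VV^\top)^{1/2})$ belongs to $Z$. It has the same determinant and the same value of $\bar\psi$ as $(\tilde u,V)$. At this pair, the left side of (4) is at least $\frac\lambda2Q(u)$, by convexity, $\ell'(c')\ge0$ and $\bar\psi'\ge\psi(c')$. Therefore
$$Q(u)\le\tfrac18(1-\log8)\le-\tfrac18\qquad\text{when }\rho(u)=60n.$$

Finally, $Q$ is concave and $Q(c')\ge0$. Along any ray from $c'$, we thus have $Q(u)\le-\rho(u)/(480n)$ once $\rho(u)\ge60n$. This proves (13).

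*Step 3: condition (F2).* The pair $(c^+,\ell^+)$ is a convex combination of $(c',\ell')$ and $(0,\ell)$, so it is a certificate. By (12), $Q(0)\ge-5R$, and (13) then gives $\rho(0)/(480n)\le6R$.

Let $\rho^+(u)=\|(A^+)^{-1}(u-c^+)\|$. The triangle inequality gives
$$\rho(u)\ge\frac{\rho^+(u)}{n(1+\kappa)}-\kappa\rho(0).$$
Now use (11) with $v=0$, the inequality $\psi\le r$, and the old condition (F2):
$$(1+\kappa)\big[\ell^+(u)+r(c^+)-r(u)\big]\le Q(u)+\kappa\le\frac14+7\kappa R-\frac{\rho^+(u)}{480n^2(1+\kappa)}.$$
We have $\frac14+7\kappa R\le\frac12$ and $480n^2(1+\kappa)^2\le2R$. So the bracket is at most $\frac12(1-\rho^+(u)/R)$, as required.

*Step 4: condition (F1).* By (3) and (12),
$$\ell'(c^+)=\frac{\ell'(c')+\kappa\ell'(0)}{1+\kappa}\ge-5\kappa R=-\tfrac18.$$
Inequality (9) at $u=c^+$ then gives $\bar\psi'-r(c^+)\le\frac14$. By (11) and (8),
$$r(c^++A^+v)+r(c^+-A^+v)-2r(c^+)\le2\bar\psi'-2r(c^+)\le\tfrac12.\qquad∎$$

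## Appendix C. Proof of Theorem 2

*Step 1: testing a certificate.* Let $(c,\ell)$ have $n_c$ support points. We show that the players can agree on a number within $\delta$ of $\bar G(c,\ell)$, with probability at least $1-p'$, in
$$C\big(n_c\delta^{-1}+\delta^{-2}\log(2/p')\big)$$
slots. With $g_i=\sum_t\lambda_t\phi_i(w_t)$, we have
$$\bar G(c,\ell)=\sum_i\Big[\sum_t\lambda_t\langle\phi_i(w_t),w_{t,i}-c_i\rangle+r_i(c_i)-\min_{u_i\in X_i}\{\langle g_i,u_i-c_i\rangle+r_i(u_i)\}\Big].$$
Each quantity below is computed to accuracy $\delta/C$, with failure probability $p'/C$.

1. The players estimate the aggregate at each support point, using $C/\delta$ averaging slots per point.
2. Player $i$ repeatedly draws $t$ with probability $\lambda_t$ and samples its gradient there. These samples have variance at most $C$. Medians of means estimate $g_i$ and the inner sum over $t$. The estimate of $g_i$ is projected onto $\Upsilon\mathbb B$.
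3. The minimization, with $g_i$ replaced by its estimate, is a one-player game with constant $\phi$. Its gap equals the suboptimality, so Proposition 2 supplies a near-minimizer. Medians of the estimates in Assumption 5 give $r_i$ at that point and at $c_i$.
4. The players sum their numbers by averaging for $C/\delta$ slots, and agree on the maximum of the results.

These operations fit within the stated number of slots.

*Step 2: selection.* Put $\epsilon_j=2^j\epsilon/9$ and $p_j=8^{-j-1}p$, for $j$ from $0$ to the first index with $\epsilon_j\ge\mu_0$. For each $j$, run Algorithm 2 with input $(\epsilon_j,p_j)$ to obtain $(c^j,\ell^j)$.

For each $j\le k$, use Step 1 with $(\epsilon_k,p_k)$ to obtain an estimate $\hat G_{jk}$ of $\bar G(c^j,\ell^j)$. Return $\hat x=c^j$ for the least $j$ such that $\hat G_{jk}\le2\epsilon_k$ for all $k\ge j$. If there is no such $j$, return $c^0$. The total number of slots is at most
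$$C\sum_{j\le k}\epsilon_j^{-1}\epsilon_k^{-1}\log(2/p_k)\le C\epsilon^{-2}\log(2/p).$$

Accuracy level $l$ involves one run and $l+1$ tests. Suppose that none of these fails at any level $l\ge k$. Then index $k$ passes all its tests, so the selected index $j$ is at most $k$. Its test at level $k$ gives $G(\hat x)\le\bar G(c^j,\ell^j)\le3\epsilon_k$. Hence
$$\mathbb P\big(G(\hat x)>3\epsilon_k\big)\le\sum_{l\ge k}(l+2)p_l\le4^{-k}p.$$
The case $k=0$ gives the probability bound. Since $G\le\mu_0$ on $X$, summing the tail gives
$$\mathbb E\,G(\hat x)\le3\epsilon_0+\sum_{k\ge0}3\epsilon_k4^{-k}\le9\epsilon_0=\epsilon.\qquad∎$$
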